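\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{State-Dependent Autoregressive Models:\\ Autocorrelations, Long Memory and Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the autocovariance functions of state-dependent first-order autoregressive (SDAR) processes with Gaussian errors. They are exactly those whose spectral density has a strictly positive, lower semicontinuous version. A bounded smooth persistence function always suffices, and no Markov model of higher order with a positive transition density produces any other autocovariance function. We then determine what long memory imposes on the marginal distribution. In a nonlinear autoregression of order $p$ with additive Gaussian errors, the lightest tails compatible with hyperbolically decaying autocovariances are $\exp(-cy^{2p/(p+2)})$. The lightest tails compatible with the exact autocovariances of a long memory ARFIMA process or fractional Gaussian noise are $\exp(-cy^{2p/(p+4)})$. For SDAR models the two exponents are $2/3$ and $2/5$, and no finite order allows Gaussian tails.
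\end{abstract}

Mathematics Subject Classification (2020): 60G10, 60J05, 62M10, 62M15\\

JEL classification: C22, C58\\

{\bf Keywords}: Nonlinear time series, state-dependent autoregressive models, spectral density, long memory, ARFIMA, tail behaviour.

\section{Introduction}
In this paper we determine which autocorrelations can be generated by the state-dependent first-order autoregressive (SDAR) model
\begin{equation}\label{sdar}
Y_t=\alpha+\psi(Y_{t-1})Y_{t-1}+\xi_t,
\end{equation}
where the errors are i.i.d.\ $N(0,\sigma^2)$ and the \emph{persistence function} $\psi$ is measurable. The model descends from those of Haggan and Ozaki (1981) and Chen and Tsay (1993). Gobbi and Mulinacci (2020) develop its likelihood theory and fit it to the logarithm of realized volatility. One of their main motivations is that a single state-dependent lag should cover the range from short to long memory. Each of their two stability assumptions, however, forces exponential decay of the autocorrelations. This leaves open what memory the model can have, and whether it can have long memory together with the nearly Gaussian marginal distribution seen in such data.

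That Markov models can imitate or possess long memory is known from examples. Granger and Ter\"asvirta (1999) give a first-order nonlinear model whose correlogram misleadingly suggests long memory, and Kapetanios (2004) obtains long memory in regime-switching autoregressions. Chen et al.\ (2010) treat scalar diffusions, Ibragimov and Lentzas (2017) copula models, and Lee and Kayaki (2026) a Markovian GARCH model. The additive-noise diffusion of Marksteiner et al.\ (1996) has power-law correlations and power-law tails. Miccich\`e (2008) transforms it to obtain Gaussian tails, which makes the noise multiplicative.

The problem of generating a prescribed covariance by a function of a finite Markov chain was studied by Brockett (1977). The closest result to ours is Theorem 4.1 of Brown et al.\ (2026). They realize the Fourier coefficients of a suitable prescribed function as the autocovariances of a function of a countable-state chain built from finite excursions. Excursions of the same kind underlie the existence part of our Theorem \ref{char}. In their setting the state space, the transition law and the observed function are all free. In (\ref{sdar}) the state is the observation itself and only its conditional mean can be chosen.

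Our first result is a necessary and sufficient condition. A sequence is the autocovariance function of an SDAR process if and only if it has a strictly positive, lower semicontinuous spectral density. Further lags and conditional heteroscedasticity do not enlarge this class.

Our second result shows what further lags do provide, namely lighter tails. For every order $p$ we find the lightest possible marginal tails under hyperbolic decay and under exact fractional memory, with bounds that match up to the constant in the exponent. The exponents can be understood as follows. To hold information for a time $T$ against Gaussian errors, the process needs levels about $\sqrt{\log T}$ apart. With $p$ lags and values in $[-y,y]$ it can therefore hold about $(y/\sqrt{\log T})^p$ states. Hyperbolic decay requires about $\log T$ slow states, and exact fractional memory about $(\log T)^2$. The latter count is familiar from approximation by exponential sums (Beylkin and Monz\'on, 2005). Song (2026) uses Hankel matrices to prove it for linear state-space predictors.

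The paper is organized as follows. Section 2 gives the definitions and the main results. Section 3 applies them to the usual long memory models of volatility, and Section 4 contains final comments. The proofs are in two appendices.

\section{SDAR models: definitions and theoretical results}
By a NAR($p$) process we mean a strictly stationary solution, with finite variance, of
\begin{equation}\label{nar}
Y_t=f(Y_{t-1},\dots,Y_{t-p})+\xi_t,
\end{equation}
where $f$ is measurable and $\xi_t\sim N(0,\sigma^2)$, $\sigma>0$, is independent of the past. The SDAR processes are the NAR(1) processes: take $\alpha=f(0)$ and $\psi(y)=(f(y)-\alpha)/y$ for $y\ne0$.

Let $\gamma(k)=\mathrm{Cov}(Y_0,Y_k)$. A spectral density is an even integrable function $g$ on the circle, with values in $[0,\infty]$, such that
$$\gamma(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\theta}g(\theta)\,d\theta .$$
We write $\bar g$ for the mean of $g$ over the circle. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. In proofs, $c$ and $C$ are positive constants which may change from line to line.

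\begin{remark}
Gobbi and Mulinacci (2020) assume that $|f'|\le K<1$ or that $f$ is bounded. In the first case $y\mapsto\E[Y_k|Y_0=y]$ is $K^k$-Lipschitz, so $|\gamma(k)|\le K^k\gamma(0)$. In the second the chain is uniformly ergodic, and $\gamma$ again decays exponentially.
\end{remark}

\begin{theorem}\label{char}
For a real even sequence $\gamma$ the following are equivalent.
\begin{itemize}
\item[(i)] $\gamma$ is the autocovariance function of an SDAR process.
\item[(ii)] $\gamma$ is the autocovariance function of a real stationary Markov process of some finite order with a strictly positive transition density.
\item[(iii)] $\gamma$ has a lower semicontinuous spectral density $g$ with values in $(0,\infty]$.
\end{itemize}
If (iii) holds, then for every $\sigma^2\in(0,\min g)$ the process in (i) can be chosen with error variance $\sigma^2$, with $\alpha=0$, and with $\psi$ even, bounded and infinitely differentiable.
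\end{theorem}
\begin{proof} See Appendix 1. \end{proof}

We now turn to slowly decaying autocovariances, under one of two assumptions.
\begin{itemize}
\item \textbf{m1} (hyperbolic memory). $\gamma(k)\asymp k^{2d-1}$ for large $k$, for some $d<1/2$.
\item \textbf{m2} (fractional memory). $\gamma$ has a spectral density bounded away from zero, and
$$\gamma(k)=\int_0^1\lambda^kw(\lambda)\,d\lambda+O(\varrho^k),\qquad k\to\infty,$$
where $\varrho<1$ and $w(\lambda)\asymp(1-\lambda)^{-2d}$ on $(0,1)$ for some $d\in(0,1/2)$.
\end{itemize}
Assumption \textbf{m2} is a mixture representation of the kind used by Granger (1980). Only the behaviour of $w$ near $1$ matters in it. Define
$$\beta_1=\frac{2p}{p+2},\qquad \beta_2=\frac{2p}{p+4}.$$

\begin{theorem}\label{lower}
Let $(Y_t)$ be a NAR($p$) process. Suppose that its autocovariance function satisfies \textbf{m1} and set $\beta=\beta_1$, or that it satisfies \textbf{m2} and set $\beta=\beta_2$. There is a constant $C$, depending only on $p$ and $\gamma$, such that if $\E Y_0^4<\infty$ then
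$$\PP(|Y_0|>y)\ge\exp\left(-C(y/\sigma)^\beta\right)\quad\text{for all large }y.$$
Hence, with or without a fourth moment, $\E\exp(2C|Y_0/\sigma|^\beta)=\infty$.
\end{theorem}
\begin{proof} See Appendix 1. \end{proof}

Both exponents are sharp at every order.

\begin{theorem}\label{upper}
Fix $p\ge1$. In each of the cases below there is $c>0$ such that, for every sufficiently small $\sigma$, some NAR($p$) process with error variance $\sigma^2$ has autocovariance function exactly $\gamma$ and satisfies
\begin{equation}\label{tail}
\PP(|Y_0|>y)\le\exp\left(-c(y/\sigma)^\beta\right)\quad\text{for all large }y.
\end{equation}
\begin{itemize}
\item[(a)] $\beta=\beta_1$, and $\gamma$ is a suitable sequence satisfying \textbf{m1} with any prescribed $d<1/2$.
\item[(b)] $\beta=\beta_2$, and $\gamma$ is an arbitrary sequence satisfying \textbf{m2}.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix 2. \end{proof}

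\section{Application to long memory models}
\subsection{ARFIMA processes and fractional noise}
\begin{corollary}\label{arfima}
Let $|d|<1/2$. Let $\gamma$ be the autocovariance function either of fractional Gaussian noise with Hurst index $d+1/2$, or of an ARFIMA process with memory parameter $d$ whose two polynomials have no zeros on the unit circle. Then $\gamma$ is the autocovariance function of an SDAR process if and only if $d\ge0$. If $d>0$, then $\gamma$ satisfies \textbf{m2}.
\end{corollary}
\begin{proof} See Appendix 2. \end{proof}

Theorem \ref{char} also covers spectral poles at nonzero frequencies. On the other hand, it shows that no model of finite order with a positive transition density can reproduce an antipersistent or overdifferenced series. Threshold models with Gaussian errors satisfy (ii). Every stationary SETAR model of this kind with finite variance therefore has the same autocovariances as some SDAR model.

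\subsection{Realized volatility and forecasting}
The logarithm of realized volatility is commonly described as Gaussian with long memory (Andersen et al., 2003). Since $\beta_1<2$, no model (\ref{nar}) has both a Gaussian marginal and hyperbolic memory. Table 1 shows how close one can come. For instance, a finite exponential moment requires two lags under \textbf{m1} and four lags under \textbf{m2}, and these numbers suffice.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|ccccc}
\hline
Order $p$ & 1 (SDAR) & 2 & 3 & 4 & $p\to\infty$\\
\hline
Hyperbolic memory & $2/3$ & $1$ & $6/5$ & $4/3$ & $2$\\
Fractional memory & $2/5$ & $2/3$ & $6/7$ & $1$ & $2$\\
\hline
\end{tabular}
\caption{The largest $\beta$ for which marginal tails $\exp(-cy^\beta)$ are possible.}
\end{center}
\end{table}

An SDAR process with the autocovariances of an ARFIMA process has the same best linear predictors at all horizons. Its optimal one-step forecast uses only the last observation and has mean square error $\sigma^2$, which can be arbitrarily small. By Theorem \ref{upper} this remains possible when all moments are required to be finite.

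\section{Concluding remarks}
One state-dependent lag with Gaussian errors already generates every autocovariance function available to Markov models of finite order with positive transition densities. Long memory is included, at a cost in tail weight that is determined by the order.

Three limitations should be stated. The models built for Theorem \ref{char} place variance in rare large excursions, so their sample autocorrelations may converge very slowly. The regression functions built for Theorem \ref{upper} are only measurable, and we do not know whether smooth ones attain the same exponents. Finally, we have not characterized the autocovariances that are attainable when $f$ is required to be Lipschitz or monotone.

\section{Appendix 1}
This appendix proves Theorems \ref{char} and \ref{lower}. For a Markov process of order $p$, put $Z_t=(Y_t,\dots,Y_{t-p+1})$. Let $\mu$ be the law of $Z_t$, let $P$ be its transition operator, and define $h$ by $h(Z_t)=Y_t-\E Y_t$. Unmarked norms and inner products are those of $L^2(\mu)$, so $\gamma(k)=\langle h,P^kh\rangle$. In Theorem \ref{char} the implication (i)$\Rightarrow$(ii) is trivial.

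\subsection*{Proof of Theorem \ref{char}: (ii) implies (iii)}
Since $P^p$ has a strictly positive density, $(Z_t)$ is aperiodic and positive Harris. We use two facts about such chains (Meyn and Tweedie, 2009, Theorems 13.3.3, 14.3.3 and 14.3.4). First, $P^k(z,\cdot)\to\mu$ in total variation, which by truncation gives $\|P^kh\|\to0$. Second, since $h\in L^1(\mu)$,
\begin{equation}\label{mt}
\sum_{k\ge0}|P^kh(z)-P^kh(z')|<\infty
\end{equation}
for all $z,z'$ in a set of full $\mu$-measure.

Given $Z_0$, draw $Z_1$ and $Z_1'$ independently from $P(Z_0,\cdot)$, and put $\delta_k=P^kh(Z_1)-P^kh(Z_1')$. Then
$$\tfrac12\E\,\delta_k\delta_l=\langle P^kh,P^lh\rangle-\langle P^{k+1}h,P^{l+1}h\rangle .$$
Telescoping gives $\gamma(m)=\frac12\sum_k\E\,\delta_k\delta_{k+m}$ for $m\ge0$. By Parseval's identity and Fubini's theorem,
$$g(\theta)=\tfrac12\,\E\Big|\sum_{k\ge0}\delta_ke^{ik\theta}\Big|^2$$
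is a spectral density. (This is a form of the martingale representation in Peligrad and Wu, 2010.) By (\ref{mt}) the series is almost surely continuous in $\theta$. Fatou's lemma then shows that $g$ is lower semicontinuous.

For positivity, let $\Delta_t=Y_t-\E[Y_t|Y_s,\,s\ne t]$. By the Markov property, the conditional expectation depends only on the $Y_s$ with $0<|s-t|\le p$. Since $(Y_{t-p},\dots,Y_{t+p})$ has a density, $v=\E\Delta_t^2>0$. The variables $\Delta_1,\Delta_{p+2},\Delta_{2p+3},\dots$ are orthogonal, and $\mathrm{Cov}(Y_s,\Delta_t)=v\one_{s=t}$. Bessel's inequality gives
$$\frac1n\E\Big|\sum_{t=1}^nh(Z_t)e^{it\theta}\Big|^2\ge\frac v{p+1}.$$
The left side is the Fej\'er mean of $g$, which tends to $g$ in $L^1$. Hence $\max\{g,v/(p+1)\}$ equals $g$ almost everywhere, and it is the required version.\qed

\subsection*{Proof of Theorem \ref{char}: (iii) implies (i)}
Fix $\sigma$. Let $f$ be odd and vanish on a symmetric set $O$ of positive measure. A \emph{cycle} is the path $Y_1,\dots,Y_\tau$ of $Y_t=f(Y_{t-1})+\xi_t$, started from $Y_1=\xi_1$ and stopped at $\tau=\min\{t\ge1:Y_t\in O\}$. Put $S(\theta)=\sum_{t\le\tau}Y_te^{it\theta}$.

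\begin{lemma}\label{cycle}
If $\E\tau$ and $\E\sum_{t\le\tau}Y_t^2$ are finite, then $f$ defines an SDAR process with spectral density $g[f]=\E|S|^2/\E\tau$.
\end{lemma}
\begin{proof}
The chain is a concatenation of i.i.d.\ cycles of finite mean length, so it has a stationary version. The law of a cycle is invariant under a change of sign. Hence the mean is zero, and pairs of times in different cycles contribute nothing to $\gamma$. Thus $\gamma(k)=\E\sum_{t\le\tau-k}Y_tY_{t+k}/\E\tau$, and these are the Fourier coefficients of $g[f]$.
\end{proof}

If $f$ is bounded, $\tau$ has a geometric tail. Then $g[f]$ is continuous and does not depend on $O$. Let $\mathcal F$ be the set of odd, compactly supported $C^\infty$ functions that vanish on $[-1,1]$.

Let $K\ge4$. We call a real sequence $a=(a_j)_{-\infty<j\le M}$, $M\ge0$, \emph{$K$-admissible} if the $|a_j|$ are distinct and nonzero, $a_j=2^ja_0$ for $j\le0$, and $|a_{j+1}|\le K|a_j|$ for $j<M$. Write $\hat a(\theta)=\sum_ja_je^{ij\theta}$.

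\begin{lemma}\label{exc}
Let $f\in\mathcal F$ be supported in $[-R,R]$, $R\ge1$, let $a$ be $K$-admissible, and let $\eta>0$. There is $\tilde f\in\mathcal F$ such that $\tilde f=f$ on $[-R,R]$, $|\tilde f(y)|\le2K|y|$ for $|y|>R$, and
$$\big\|\,g[\tilde f]-g[f]-|\hat a|^2\big\|_\infty<\eta .$$
\end{lemma}
\begin{proof}
Consider the cycle of $f$ with $O=\{|y|>R\}$. Let $L\to\infty$ and set $\delta=\PP(L\le|Y_\tau|\le L+1)$. For large $|y|$, the density of $Y_\tau$ lies between $\E\tau\,\phi_\sigma(|y|+\|f\|_\infty)$ and $\E\tau\,\phi_\sigma(|y|-\|f\|_\infty)$, where $\phi_\sigma$ is the error density. Hence $\log\delta\sim-L^2/(2\sigma^2)$, and $\PP(|Y_\tau|\ge3L)\le\delta^2$ for large $L$.

Put $A=(\E\tau/\delta)^{1/2}$ and $x_j=Aa_j$. Choose $J$ with $4L\le|x_{-J}|<8L$, so that $J=O(L^2)$. Let $I_j=[x_j-L,x_j+L]$ for $-J\le j\le M$. For large $L$ the intervals $\pm I_j$ are disjoint and lie in $\{|y|\ge3L\}$. Define the odd function $f^*$ by
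$$f^*=x_{-J}\ \text{ on }[L,L+1],\qquad f^*=x_{j+1}\ \text{ on }I_j\quad(-J\le j<M),$$
and $f^*=f$ off these intervals and their reflections. Remove the same intervals and reflections from $O$. The cycle of $f^*$ is then the cycle of $f$ followed by a continuation, of length $\tau'\ge0$ and with Fourier sum $S'$.

From any value of $f^*$, the cycle ends within $J+M+1$ steps with probability bounded below independently of $L$. Indeed, from a value of $f$ it can land in $(R,R+1)$, and from $\pm x_j$ it follows the intervals to $\pm I_M\subset O$ unless an error exceeds $L$ in modulus. Consequently, conditionally on the cycle of $f$, the mean of $\tau'$ is $O(L^2)$. By Minkowski's inequality the conditional $L^4$ norm of $\sup_\theta|S'|$ is $O(AL^2)$.

The continuation is nonempty only if $|Y_\tau|\ge3L$ or $|Y_\tau|\in[L,L+1]$. The first case contributes $O(\delta^2A^2L^4)=o(1)$ to $\E|S'|^2$. In the second case, one of the next $J+M+1$ errors exceeds $L$ in modulus with conditional probability $O(L^2e^{-L^2/(2\sigma^2)})$. By the Cauchy--Schwarz inequality this event also contributes $o(1)$. Otherwise the continuation is $\pm(x_{-J},\dots,x_M)$ up to errors of size $L$, so that $|S'|=A|\hat a|+O(L^3)$. Therefore
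$$\E|S'|^2\to\E\tau\,|\hat a|^2\ \text{ uniformly in }\theta,\qquad \E\tau'\to0 .$$
The cross term satisfies $|\E\,\overline SS'|^2\le\E[(\sum_{t\le\tau}|Y_t|)^2;\tau'>0]\;\E|S'|^2\to0$. By Lemma \ref{cycle}, $g[f^*]\to g[f]+|\hat a|^2$ uniformly.

Now fix $L$ large. By construction $|f^*(y)|\le2K|y|$ for $|y|>R$. On each modified interval multiply $f^*$ by a smooth cutoff with values in $[0,1]$, preserving oddness. Let the Lebesgue measure of the set where $f^*$ is altered tend to zero. The cycles driven by the same errors then coincide with probability tending to one, and their lengths have uniformly geometric tails. So the spectral densities converge uniformly to $g[f^*]$.
\end{proof}

\begin{lemma}\label{approx}
For each $\kappa\in(0,1]$ there is $K$ with the following property. Every continuous even $G$ with $\min G\ge\kappa\bar G>0$ is a uniform limit of finite sums of functions $|\hat a|^2$ with $K$-admissible $a$.
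\end{lemma}
\begin{proof}
Assume $\bar G=1$ and put $b=\sqrt{\kappa/2}$. Let $\Theta$ have density proportional to $G-b^2$, and let $\Phi$ be an independent uniform angle. The stationary sequence $W_j=\sqrt{2(1-b^2)}\cos(j\Theta+\Phi)$ has spectral density $G-b^2$.

Given $W$, draw independent symmetric variables $e_j$ of variance $b^2$ as follows. If $b/2<|W_j|<3b/2$, let $e_j$ be $0$ with probability $3/4$ and $\pm2b$ otherwise. In all other cases let $e_j=\pm b$. Then $V_j=W_j+e_j$ has spectral density $G$, and $b/2\le|V_j|\le3$.

Put $a_j=V_j/\sqrt M$ for $0\le j\le M$ and $a_j=2^ja_0$ for $j<0$. The negative indices change $\hat a$ by at most $3/\sqrt M$. By Fej\'er's theorem, $\E|\hat a|^2\to G$ uniformly as $M\to\infty$. For fixed $M$ this expectation is a uniform limit of finite convex combinations, whose weights can be absorbed into the sequences. An arbitrarily small perturbation makes each sequence $K$-admissible with $K=7/b$.
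\end{proof}

Let now $g$ satisfy (iii), and choose $b_0>0$ with $\sigma^2+b_0<\min g$. A positive lower semicontinuous function on the circle is the limit of a strictly increasing sequence of positive continuous functions. Hence $g-\sigma^2-b_0=\sum_{n\ge1}q_n$ with $q_n$ positive, even and continuous. Put $G_n=q_n+b_0\bar q_n/\sum_m\bar q_m$. Then
$$g=\sigma^2+\sum_{n\ge1}G_n,\qquad \min G_n\ge\kappa\bar G_n,\qquad \kappa=\frac{b_0}{\bar g-\sigma^2}.$$
Let $K$ be given by Lemma \ref{approx} for $\kappa/3$. Starting from $f_0=0$, we construct $f_n\in\mathcal F$ with $|f_n(y)|\le2K|y|$ and
\begin{equation}\label{ind}
\Big\|\,g[f_n]-\sigma^2-\sum_{m\le n}G_m\Big\|_\infty\le\tfrac12\kappa\bar G_{n+1}.
\end{equation}

Suppose $f_n$ is given, and consider its cycle for $O=[-1,1]$, with length $\tau_n$ and Fourier sum $S_n$. Choose $R_n\ge R_{n-1}+1$, where $R_{-1}=0$, so large that $[-R_n,R_n]$ contains the support of $f_n$ and
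\begin{equation}\label{ui}
\E\Big[\Big(\tau_n+\sum_{t\le\tau_n}|Y_t|\Big)^2;E_n^c\Big]\le2^{-n},
\end{equation}
where $E_n$ is the event that the cycle stays in $[-R_n,R_n]$. By (\ref{ind}), the function $G=\sigma^2+\sum_{m\le n+1}G_m-g[f_n]$ satisfies $\min G\ge\frac12\kappa\bar G_{n+1}\ge\frac13\kappa\bar G$. Lemma \ref{approx} and finitely many applications of Lemma \ref{exc} produce $f_{n+1}$, with $f_{n+1}=f_n$ on $[-R_n,R_n]$.

The limit $f$ of the $f_n$ is smooth and odd, vanishes on $[-1,1]$, and satisfies $|f(y)|\le2K|y|$. So $\psi(y)=f(y)/y$ is smooth, even and bounded. It remains to identify $g[f]$.

The variances of the models $f_n$ are bounded, by (\ref{ind}). By Chebyshev's inequality for the conditional mean, their stationary probabilities of $[-1,1]$ are bounded below. These probabilities equal $1/\E\tau_n$. So $\E\tau_n$ and $\E\sum_{t\le\tau_n}Y_t^2$ are bounded in $n$.

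Drive all cycles by the same errors. On $E_n$, the cycles of $f$ and of all $f_m$ with $m\ge n$ coincide. The events $E_n$ thus increase to an event of probability one. By monotone convergence and (\ref{ui}), the cycle of $f$ satisfies the hypotheses of Lemma \ref{cycle}, with $\E\tau=\lim\E\tau_n$ and $\E|S(\theta)|^2=\lim\E|S_n(\theta)|^2$ for every $\theta$. Hence $g[f]=\lim g[f_n]=g$.\qed

\subsection*{Proof of Theorem \ref{lower}}
The next lemma bounds the number of slow modes that fit into a bounded region. We write $s_1\ge s_2\ge\cdots$ for singular values.

\begin{lemma}\label{rank}
Let $(Y_t)$ be a NAR($p$) process with $\E Y_0^4<\infty$. For all large integers $T$, all $n\ge2$ and all integers $t_1,\dots,t_n\ge T$, the matrix $\Gamma=(\gamma(t_j+t_k))_{j,k\le n}$ satisfies
$$s_n(\Gamma)\le Cn\Big(e^{-c\sqrt T}+\sqrt{T\,\PP(|Y_0|>x)}\Big),\qquad x=\sigma\Big(\frac n8\Big)^{1/p}\Big(\frac{\log T}p\Big)^{1/2}.$$
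\end{lemma}
\begin{proof}
By scaling, take $\sigma=1$ and let $\phi$ be the standard normal density. Put $\ell=(p^{-1}\log T)^{1/2}$, $B=[-x,x]^p$ and $Ru=P^p(u\one_B)$.

Given $Z_0=z$, let $A_z$ be the set of values of $Z_p$ for which $|\xi_1|,\dots,|\xi_p|\le\ell$. By Fubini's theorem $A_z$ has volume $(2\ell)^p$. Let $K(z,\cdot)$ be the uniform law on $A_z$, with density $k(z,\cdot)$, and let $\epsilon=(2\ell\phi(\ell))^p$. For large $T$,
\begin{equation}\label{minor}
P^p(z,\cdot)\ge\epsilon K(z,\cdot),\qquad P^p(z,\cdot\cap A_z)\le\ell^pK(z,\cdot),\qquad P^p(z,A_z^c)\le\tfrac14 .
\end{equation}
Let $\lambda=\mu K$, so that $\lambda\le\mu/\epsilon$. The operator $v\mapsto K(v\one_B)$ from $L^2(\lambda)$ to $L^2(\mu)$ has squared Hilbert--Schmidt norm
$$\int_{B\cap\{\lambda(y)>0\}}\frac{\int k(z,y)^2\mu(dz)}{\lambda(y)}\,dy\le\frac{(2x)^p}{(2\ell)^p}=\frac n8 .$$
So fewer than $n/2$ of its singular values exceed $1/2$. Since $P^p$ has a bounded density, the same computation shows that $R$ is compact on $L^2(\mu)$.

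It follows that for $u$ in a subspace of $L^2(\mu)$ of codimension less than $n/2$, the function $v=u\one_B$ satisfies $\|Kv\|\le\frac12\|v\|_{L^2(\lambda)}$. Take such a $u$ with $\|u\|=1$. By the first inequality in (\ref{minor}), the variance of $v$ under $P^p(z,\cdot)$ is at least $\epsilon$ times its variance under $K(z,\cdot)$. Integrating in $z$,
$$1-\|Ru\|^2\ge\|v\|^2-\|P^pv\|^2\ge\tfrac34\epsilon\|v\|_{L^2(\lambda)}^2 .$$
The other two inequalities in (\ref{minor}) and the Cauchy--Schwarz inequality give $\|Ru\|\le\ell^{p/2}\|v\|_{L^2(\lambda)}+\frac12$. Hence either $\|Ru\|\le3/4$, or
$$1-\|Ru\|^2\ge\tfrac3{64}\,\epsilon\,\ell^{-p}=cT^{-1/2}.$$
Thus $R$ is a contraction, and at least $n/2$ of $s_1(R),\dots,s_n(R)$ are at most $1-cT^{-1/2}$.

Let $m=\lfloor T/p\rfloor$. The inequality of Horn (1950) states that $\prod_{j\le n}s_j(UV)\le\prod_{j\le n}s_j(U)s_j(V)$ for compact operators. It gives
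$$s_n(R^m)\le(1-cT^{-1/2})^{m/2}\le e^{-c\sqrt T}.$$
Consequently the matrix $\tilde\Gamma_{jk}=\langle(P^*)^{t_j}h,R^mP^{t_k-pm}h\rangle$ has $s_n(\tilde\Gamma)\le n\|h\|^2e^{-c\sqrt T}$. Finally, $\Gamma_{jk}-\tilde\Gamma_{jk}$ is the expectation of $h(Z_0)h(Z_{t_j+t_k})$ on the event that one of $pm\le T$ given observations exceeds $x$ in modulus. By H\"older's inequality its modulus is at most $C\sqrt{T\,\PP(|Y_0|>x)}$. The lemma follows.
\end{proof}

Put $L=\log T$, and let $D=1$ under \textbf{m1} and $D=2$ under \textbf{m2}. It suffices to find $n\asymp L^D$ lags such that
\begin{equation}\label{cond}
s_n(\Gamma)\ge T^{-C_0}\quad\text{for large }T,
\end{equation}
with $C_0$ depending only on $\gamma$. Indeed, Lemma \ref{rank} then gives $\PP(|Y_0|>x)\ge T^{-2C_0-2}$ for large $T$, where $x\ge c\sigma L^{D/p+1/2}=c\sigma L^{1/\beta_D}$ and $c$ depends only on $p$. The theorem follows on taking the least $T$ with $c\sigma L^{1/\beta_D}\ge y$.

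Under \textbf{m1}, let $a=1-2d$, $n=\lfloor L\rfloor$ and $t_j=TN^{j-1}$ for an integer $N\ge2$. The matrix with entries $(t_jt_k)^{a/2}\Gamma_{jk}$ has diagonal entries at least $c$ and other entries at most $CN^{-a|j-k|/2}$ in modulus. For a large fixed $N$, its least eigenvalue is at least $c/2$ by diagonal dominance. So $s_n(\Gamma)\ge\frac c2t_n^{-a}$, which gives (\ref{cond}).

Under \textbf{m2}, let $n=\lfloor L^2/2\rfloor$, $t_j=\lfloor Te^{2(j-1)/L}\rfloor\le T^2$ and $z_j=t_j+\frac12$. For large $T$ we have $z_{j+1}/z_j\ge e^{1/L}$. Since $w\ge c$, up to an error of norm $O(n\varrho^{2T})$ the matrix $\Gamma$ dominates $c$ times the Cauchy matrix
$$H_{jk}=\int_0^1\lambda^{t_j+t_k}d\lambda=\frac1{z_j+z_k}.$$
By Cauchy's determinant formula and the identity $\int_0^\infty\log\coth(s/2)\,ds=\pi^2/4$,
$$(H^{-1})_{jj}=2z_j\prod_{k\ne j}\Big(\frac{z_j+z_k}{z_j-z_k}\Big)^2\le2z_j\prod_{r\ge1}\coth^4\frac r{2L}\le3T^{2+\pi^2}.$$
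So $s_n(H)\ge1/\mathrm{tr}\,H^{-1}\ge T^{-2-\pi^2}/(3n)$, and (\ref{cond}) holds with $C_0=12$.\qed

\section{Appendix 2}
This appendix proves Theorem \ref{upper} and Corollary \ref{arfima}. We first show that additive Gaussian noise can imitate a prescribed discrete channel exactly. For finitely many inputs, statements of this type go back to Dvoretzky et al.\ (1951). We need infinitely many inputs.

\begin{lemma}\label{channel}
Let $(\epsilon_i)$ be positive numbers with $\sum_i\epsilon_i\le1/8$, and put $\ell_i=\sqrt{6\log(1/\epsilon_i)}$. Let $(x_i)$ be real numbers with
\begin{equation}\label{sep}
|x_i-x_k|\ge3\sigma(\ell_i+\ell_k),\qquad i\ne k,
\end{equation}
and let $N_i=N(x_i,\sigma^2)$. Let $(K_{ij})$ be a stochastic matrix with columns indexed by $j\ge0$. Suppose that $\epsilon_i\omega_j\le K_{ij}\le\omega_j/\epsilon_i$ for a probability vector $\omega$ with $\omega_0\ge1/8$. Then there is a Borel partition $(F_j)$ of $\mathbb R$ such that, for all $i$ and $j$,
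$$N_i(F_j)=K_{ij},\qquad\int_{F_j}(y-x_i)\,N_i(dy)=0 .$$
\end{lemma}
\begin{proof}
Take $\sigma=1$. The intervals $B_i=[x_i-\ell_i,x_i+\ell_i]$ are disjoint, and $N_i(B_i)\ge1-\epsilon_i^3$. If $y\in B_k$ with $k\ne i$, then $z=|y-x_i|\ge3\ell_i+2\ell_k$, and so
\begin{equation}\label{leak}
(1+z)\frac{dN_i}{dN_k}(y)\le e^{-z^2/3+\ell_k^2/2}\le\epsilon_i^{18}\epsilon_k^5 .
\end{equation}
We have $K_{i0}\ge\epsilon_i^2$ and $(1+\epsilon_i^4)(1-\epsilon_i^2)\le1-\epsilon_i^3$. So $B_i$ contains disjoint sets $B_{ij}$, $j\ge1$, symmetric about $x_i$, with $N_i(B_{ij})=(1+\epsilon_i^4)K_{ij}$. We divide the inner part $|y-x_i|\le1$ and the outer part of $B_i$ in the same proportions. Then each $B_{ij}$ has at least half of its mass in the inner part and at least a quarter in the outer part.

Fix $j\ge1$. Let $\mathcal K$ be the set of sequences $(m_i,r_i)_i$ with $0\le m_i\le\epsilon_i^{17}K_{ij}$ and $|r_i|\le\epsilon_i^{17}K_{ij}$. It is convex, and compact in the product topology. Given an element of $\mathcal K$, remove from one end of $B_{ij}$ the piece on which $y-x_i$ has $N_i$-integral $r_i$. This piece lies in the outer part, so its mass is at most $|r_i|$. Then remove a central symmetric piece, which lies in the inner part, so that the remaining set $E_i$ satisfies
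$$\int_{E_i}(1,\,y-x_i)\,N_i(dy)=(K_{ij}-m_i,\,-r_i).$$
The set $E_i$ depends continuously on $(m_i,r_i)$, in the measure of the symmetric difference. Define
$$(m_i',r_i')=\sum_{k\ne i}\int_{E_k}(1,\,y-x_i)\,N_i(dy).$$
By (\ref{leak}) this series is dominated by $\sum_k\epsilon_i^{18}\epsilon_k^5K_{kj}\le\epsilon_i^{18}\omega_j\le\epsilon_i^{17}K_{ij}$. We have thus defined a continuous map of $\mathcal K$ into itself, and the Schauder--Tychonoff theorem gives a fixed point. At that point $F_j=\bigcup_iE_i$ satisfies both equations for every $i$. The sets $F_j$, $j\ge1$, are disjoint. The complement $F_0$ of their union satisfies the equations by subtraction.
\end{proof}

Let $D\in\{1,2\}$. Put $I=\mathbb N_0\times\{0\}$ if $D=1$ and $I=\mathbb N_0^2$ if $D=2$. For $i=(m,l)\in I$ write $|i|=m+l+1$.

\begin{lemma}\label{real}
Let $A$ be a nonnegative matrix on $I$, let $b$ and $u>0$ be real vectors on $I$, and let $\kappa_m\in(0,1)$. Assume that for every $i=(m,l)$:
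\begin{itemize}
\item[(1)] $A_{ij}=0$ unless $j=(m,l')$ with $|l-l'|\le1$;
\item[(2)] $(Au)_i$ and $(A^Tu)_i$ are at most $(1-\kappa_m)u_i$;
\item[(3)] $|b_i|\le Cu_i$ and $u_i\le Ce^{-c|i|}$;
\item[(4)] $u_i$, $\kappa_m$ and the nonzero $A_{ij}$ are at least $e^{-C|i|}$.
\end{itemize}
Let $v>0$ and $p\ge1$. For all small $\sigma$ there is a NAR($p$) process with autocovariances $b^TA^kb+v\one_{k=0}$, $k\ge0$, which satisfies (\ref{tail}) with $\beta=\beta_D$ and a constant independent of $\sigma$.
\end{lemma}
\begin{proof}
We build a hidden chain, spread its state over $p$ consecutive letters, and transmit the letters through the Gaussian errors. Steps 1--4 do not involve $\sigma$.

\medskip
\emph{Step 1: the hidden chain.} Normalize $u$ so that $\sum u_i^2=1/2$, and put $G_{ij}=(1+\kappa_m)u_iA_{ij}u_j$. We add a reversed copy of the state space, in the manner of Diaconis et al.\ (2000). Define a law on pairs of states in $I\times\{+,-\}$ by assigning
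\begin{itemize}
\item mass $G_{ij}$ to $((i,+),(j,+))$ and to $((j,-),(i,-))$;
\item mass $u_i^2-\sum_jG_{ij}$ to $((i,+),(i,-))$;
\item mass $u_i^2-\sum_jG_{ji}$ to $((i,-),(i,+))$.
\end{itemize}
By hypothesis (2) the last two masses are at least $\kappa_m^2u_i^2$. Both marginals give mass $u_i^2$ to $(i,\pm)$, so this is the law of two consecutive states of a stationary Markov chain. It moves from $(i,+)$ to $(j,+)$ with probability $\Pi_{ij}=(1+\kappa_m)A_{ij}u_j/u_i$. We attach to the chain an independent stationary phase, which runs cyclically through $1,\dots,p$.

\medskip
\emph{Step 2: letters.} Suppose the phase is $r$ and the state is $(i,\pm)$ with $i=(m,l)$. Let $q$ be the least power of the $r$-th prime with $q^p\ge|i|+p$, so that $q^p\asymp|i|$. The \emph{letter} emitted at this time records $q$, the residues of $m$ and $l$ modulo $q$, the label $\pm$, and the latest increment of $l$. We write $q(a)$ for the modulus of a letter $a$. There are $O(n^D)$ letters of modulus at most $n$.

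Let $M_0(w)$ be the probability of a word $w$ under this stationary sequence of letters. A \emph{window} is a word of length $p$, and it is \emph{valid} if $M_0(w)>0$. A valid window determines the current phase and state. Indeed, the recorded increments give the current $m$ and $l$ modulo $p$ pairwise coprime numbers whose product is at least $|i|$, and the Chinese remainder theorem applies. If $w$ is valid with current state $(i,\pm)$, then $M_0(w)\ge e^{-C|i|}$ by hypothesis (4). Moreover, all letters $a$ in $w$, and all letters that can follow $w$ under $M_0$, have $q(a)^p\asymp|i|$. In particular, only finitely many valid windows end with a given letter.

\medskip
\emph{Step 3: a chain of order $p$ with the required covariances.} Add a new letter $*$. Put $\nu(a)=\exp(-C_1q(a)^p)$ for $a\ne*$, give the remaining mass to $*$, and extend $\nu$ to words as a product measure. Take $C_1$ so large that $\nu(*)\ge1/2$ and $\nu(w)\le\frac14\kappa_mM_0(w)$ for every valid $w$, where $m$ refers to the current state of $w$.

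The mixture $M=\frac12(M_0+\nu)$ is the law of a stationary sequence. So the kernel
\begin{equation}\label{kernel}
\frac{M(wa)}{M(w)}=\vartheta(w)M_0(a|w)+(1-\vartheta(w))\nu(a),\qquad\vartheta(w)=\frac{M_0(w)}{M_0(w)+\nu(w)},
\end{equation}
defines a stationary chain of order $p$ whose windows have law $M$. Let $\pi_i$ be the probability that the window is valid with current state $(i,+)$. Then $1\le2\pi_i/u_i^2\le1+\kappa_m/4$. For each such window $w$,
$$Q_{ij}:=A_{ij}\sqrt{\pi_j/\pi_i}\le\vartheta(w)\Pi_{ij},$$
because $(1+\kappa_m/4)^{3/2}\le1+\kappa_m$.

Now give each letter a sign, and let $s_t$ be the product of the last $p$ signs. Suppose the new letter comes from the first term of (\ref{kernel}) and describes a move from $(i,+)$ to $(j,+)$. We then choose its sign so that $s_{t+1}s_t$ has conditional mean $Q_{ij}/(\vartheta(w)\Pi_{ij})$. In every other case the sign is fair. The new sign is the sign leaving the window multiplied by a factor independent of the old signs. Hence the signed chain is stationary when the signs in a window are uniform and independent of its letters.

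For a bounded vector $\varphi$, let $H_t(\varphi)=s_t\varphi_i$ if the window at time $t$ is valid with current state $(i,+)$, and $H_t(\varphi)=0$ otherwise. By construction, the conditional mean of $H_{t+1}(\varphi)$ given the past is $H_t(Q\varphi)$. Take $\varphi_i=b_i/\sqrt{\pi_i}$, which is bounded by hypothesis (3), and write $H_t=H_t(\varphi)$. Then $\E H_t=0$ and
\begin{equation}\label{covH}
\E H_0H_k=\sum_i\pi_i\varphi_i(Q^k\varphi)_i=b^TA^kb .
\end{equation}

\medskip
\emph{Step 4: running the chain through a noisy channel.} A \emph{symbol} is a signed letter other than $*$, or a blank, to which we give modulus $1$. Put $\epsilon_a=\exp(-C_2q(a)^p)$ with $C_2$ large. The channel delivers a signed letter $a$ intact with probability $1-\epsilon_a$. Otherwise, and always for a blank, it delivers a letter drawn from $\nu$ with a fair sign.

From the window $w$, send the letter $a$ with probability $\vartheta(w)M_0(a|w)/(1-\epsilon_a)$, signed by the rule for the first term of (\ref{kernel}). Send a blank with the remaining probability. This is possible when $C_2$ is large: for valid $w$ we have $1-\vartheta(w)\ge\nu(w)/2\ge e^{-CC_1|i|}$, which exceeds $\epsilon_a$ for every possible successor $a$. The delivered signed letters then form exactly the chain of Step 3.

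Choose a finite grid which contains $0$, spans the range of $H_t$ and has mesh at most $\sqrt v$. The \emph{message} sent at time $t+1$ is a triple $(a,\hat h,e)$. Here $a$ is the symbol, $\hat h$ is an unbiased random rounding of $H_t$ to the adjacent grid points, and $e$ is a fair sign. The three are drawn independently given the signed window, and the channel ignores $\hat h$ and $e$. Note that $v_0=\E(\hat h-H_t)^2\le v/4$.

Next we transfer all randomness to the channel. With each signed letter, let it deliver a list of independently drawn messages: one for each valid signed window ending with that letter, and one more for use in all invalid windows. For a given signed letter there are finitely many possible lists. An \emph{output} is a signed letter together with its list. The next message is now a deterministic function of the last $p$ outputs.

Let $K$ be the transition matrix from messages to outputs, and let $\omega$ be its row for a blank. For large $C_2$ we have $\epsilon_a\le\nu(a)/2$ for all letters $a\ne*$. So the row of a message with symbol $a$ lies between $\epsilon_a\omega$ and $\omega/\epsilon_a$. The sum of $\epsilon_a$ over all messages is at most $1/8$ for large $C_2$. Finally, the list accompanying $*$ takes only two values, so $\omega$ has an atom of mass at least $1/8$.

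\medskip
\emph{Step 5: placing the messages on the line.} Enumerate the pairs $(a,\hat h)$ as $n=1,2,\dots$ by nondecreasing modulus, beginning with (blank, $0$). Let $\alpha_n$ be the stationary probability that pair $n$ is sent. Then $\alpha_1>0$. Put $\ell_n=\sqrt{6\log(1/\epsilon_a)}$. A pair of modulus $q$ has $n\le Cq^D$ and $\ell_n\le Cq^{p/2}$. Since $M\le M_0$ on valid windows, hypothesis (3) gives
\begin{equation}\label{mod}
\PP(\text{the symbol sent has modulus at least }q)\le Ce^{-cq^p}.
\end{equation}

We place the two messages of pair $n$ at $\hat h+e\Delta_n$, $e=\pm1$. Start with $\Delta_1=\sqrt{(v-v_0)/\alpha_1}$. For $n\ge2$, choose $\Delta_n\in[3\sigma\ell_n,60n\sigma\ell_n]$ so that both new points are at distance at least $7\sigma\ell_n$ from all earlier points. This is possible because the excluded values have measure at most $56(n-1)\sigma\ell_n$. By (\ref{mod}), $\sum_{n\ge2}\alpha_n\Delta_n^2=O(\sigma^2)$. For small $\sigma$ we can therefore decrease $\Delta_1$ by less than $\sigma$ so that
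\begin{equation}\label{var}
v_0+\sigma^2+\sum_n\alpha_n\Delta_n^2=v .
\end{equation}
The positions still satisfy (\ref{sep}). Lemma \ref{channel} now gives a partition of $\mathbb R$ indexed by the outputs.

Let $f(y_1,\dots,y_p)$ be the position of the message determined by the outputs whose cells contain $y_1,\dots,y_p$. Take the stationary sequence of messages and outputs, and let $X_t$ be the position of the message at time $t$. Given this sequence, draw the $Y_t$ independently from $N(X_t,\sigma^2)$ conditioned on the cell of the output at time $t$. By the first equation of Lemma \ref{channel}, $\xi_t=Y_t-X_t$ is $N(0,\sigma^2)$ and independent of the past. So $(Y_t)$ is a stationary solution of (\ref{nar}).

By the second equation of Lemma \ref{channel}, the $\xi_t$ have conditional mean zero given all messages and outputs. So they are uncorrelated with the process $X$. Given all symbols sent and signed letters delivered, the variables $X_{t+1}-H_t$ are independent with mean zero. Their unconditional variance is $v_0+\sum_n\alpha_n\Delta_n^2$. With (\ref{covH}) and (\ref{var}) this gives the stated autocovariances.

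Finally, a message of modulus $q$ has position at most $C+C\sigma q^{D+p/2}$ in absolute value. Since $p/(D+p/2)=\beta_D<2$, (\ref{tail}) follows from (\ref{mod}) and the Gaussian tail of $\xi_t$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}
(a) Apply Lemma \ref{real} with $D=1$, $v=1$, $\kappa_m=2^{-m-1}$, $A=\mathrm{diag}(1-\kappa_m)$ and $u_m=b_m=2^{-(1-2d)m/2}$. Then
$$b^TA^kb=\sum_{m\ge0}2^{-(1-2d)m}(1-2^{-m-1})^k\asymp k^{2d-1}.$$

(b) We write $\gamma$ in the form required by Lemma \ref{real} with $D=2$. The block $m=0$ of $A$ will carry the short memory, and each block $m\ge1$ one time scale.

For $\eta\le1/2$, the sequence
$$\gamma_\eta(k)=\gamma(k)-\int_{1-\eta}^1\lambda^{|k|}w(\lambda)\,d\lambda$$
decays exponentially. Poisson kernels are positive, so as $\eta\downarrow0$ its continuous Fourier series $g_\eta$ increases to a version of the spectral density of $\gamma$. This version is continuous away from $0$ and infinite at $0$, so it is positive everywhere. By compactness we can fix $\eta$ and $v>0$ with $g_\eta>v$ on the whole circle.

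For $\rho<1$ close to $1$, the sequence $\rho^{-|k|}\gamma_\eta(k)-v\one_{k=0}$ still decays exponentially and has a strictly positive Fourier series. The logarithm of this series is real analytic. Spectral factorization therefore writes the sequence as $\sum_{l\ge0}b_{0,l}b_{0,l+|k|}$, with $b_{0,l}$ real and exponentially decaying. Let block $0$ of $A$ have the entries $\rho$ in positions $(l,l+1)$ and zeros elsewhere. It contributes $\gamma_\eta(k)-v\one_{k=0}$ to $b^TA^kb$. Choose $\zeta\in(\rho,1)$ with $b_{0,l}=O(\zeta^l)$, and put $u_{0,l}=\zeta^l$ and $\kappa_0=1-\rho/\zeta$.

For $m\ge1$ put $\tau_m=\eta(2/3)^m$ and $\Lambda_m=[1-\frac32\tau_m,1-\tau_m)$. These intervals partition $[1-\eta,1)$, and $W_m=\int_{\Lambda_m}w\asymp\tau_m^{1-2d}$. Let block $m$ of $A$ be the Jacobi matrix $J_m$ of the weight $w$ on $\Lambda_m$, that is, the matrix of multiplication by $\lambda$ in the basis of orthonormal polynomials with positive leading coefficients. It is symmetric and tridiagonal, and
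$$\int_{\Lambda_m}\lambda^kw(\lambda)\,d\lambda=W_m(J_m^k)_{00}.$$
Its diagonal entries lie in $\Lambda_m$. Its off-diagonal entries are positive and at most $\tau_m/4$, the half-length of $\Lambda_m$. They are also at least $c\tau_m$. Indeed, they are ratios of the minimal $L^2(w)$ norms of monic polynomials of consecutive degrees. As $w$ varies by a bounded factor on $\Lambda_m$, they are comparable with the entries for the Legendre weight on $\Lambda_m$.

Put $b_{m,l}=\sqrt{W_m}\,\one_{l=0}$ and $u_{m,l}=\sqrt{W_m}\,2^{-l}$. Then
$$(Au)_{m,l}\le\Big(1-\tau_m+\frac{\tau_m}4\Big(2+\frac12\Big)\Big)u_{m,l}=\Big(1-\frac38\tau_m\Big)u_{m,l},$$
so we may take $\kappa_m=3\tau_m/8$. All hypotheses of Lemma \ref{real} hold, and $b^TA^kb+v\one_{k=0}=\gamma(k)$ for every $k\ge0$.\qed

\subsection*{Proof of Corollary \ref{arfima}}
In both cases the spectral density is $|1-e^{i\theta}|^{-2d}$ times a positive continuous function. If $d\ge0$ it is positive and lower semicontinuous. If $d<0$ its essential infimum is zero, so no version satisfies (iii). Theorem \ref{char} gives the first claim.

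Let $d>0$. For fractional Gaussian noise of unit variance and $k\ge2$,
$$\gamma(k)=\frac{(k+1)^{2d+1}-2k^{2d+1}+(k-1)^{2d+1}}2=\int_0^\infty e^{-ks}\,\frac{\cosh s-1}{\Gamma(-1-2d)\,s^{2+2d}}\,ds .$$
Here $\Gamma(-1-2d)>0$, and the substitution $\lambda=e^{-s}$ gives \textbf{m2}.

For ARFIMA$(0,d,0)$ with unit innovation variance, the formula of Hosking (1981) can be written as
$$\gamma_0(k)=\int_0^1\lambda^{|k|}w_0(\lambda)\,d\lambda,\qquad w_0(\lambda)=\frac{\sin\pi d}{\pi}\,\lambda^{d-1}(1-\lambda)^{-2d}.$$
In general $\gamma$ is the convolution of $\gamma_0$ with an ARMA autocovariance $c_j=O(\varrho_0^{|j|})$, where $\varrho_0<1$ and $\sum_jc_j>0$. Choose $\lambda_0\in(\varrho_0,1)$ so that $\hat c(\lambda)=\sum_jc_j\lambda^{-j}$ is positive on $[\lambda_0,1]$. Uniformly on that interval, $\sum_jc_j\lambda^{|k-j|}=\lambda^k\hat c(\lambda)+O(\varrho_0^k)$. The range $\lambda<\lambda_0$ contributes an exponentially decaying term. So \textbf{m2} holds with $w=\hat c\,w_0$ near $1$.\qed

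\end{document}
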